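# Independence in Colored Markov Random Fields: A Proof by Matrix Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored Markov Random Fields (CMRFs) describe Gaussian signals on the edges of a simplicial complex through a graph with two link colors. Marinucci et al. proved that separation in this graph implies conditional independence, and that the absence of monochromatic paths implies marginal independence. Their proof invokes the Gaussian global Markov theorem for the first statement, and decomposes the covariance through two auxiliary precision matrices for the second. We obtain both statements from one short argument that needs neither step. The relevant covariance is a polynomial in the interaction matrix, and either separation hypothesis forces a zero in every power of that matrix. A four-edge example illustrates the argument.

## I. Introduction

Graphical models turn questions about independence into questions about paths. For a Gaussian vector, the graph records the non-zero entries of the precision matrix, and a set of nodes that blocks all paths between two groups makes them conditionally independent [1], [2].

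When the variables are flows on a network, their interactions have additional structure. Two edges may be coupled through a shared vertex or through a shared triangle, and Topological Signal Processing represents these couplings by different operators [3]. The Simplicial Gaussian Model (SGM) of [4] builds a precision matrix from the two. For this model, Marinucci et al. [5] introduce Colored Markov Random Fields (CMRFs), which give each kind of coupling its own color. Their main theorem establishes the global Markov property, and shows that variables joined by no monochromatic path are independent without any conditioning.

Several earlier works relate covariances, matrix powers, and paths, and they supply the ideas used here. In particular, [6] expands Gaussian covariances as infinite sums over walks under a summability condition, and [7] derives finite path formulas without that condition. On simplicial complexes, [8, Lemma 33] observes that a power of the Hodge Laplacian is the sum of the powers of its lower and upper parts. The authors of [9] study polynomials in these parts and show that they act within lower and upper neighborhoods. Finally, [10] models stationary topological signals by covariances that are polynomials in a Hodge or Dirac operator.

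However, the only proof of the CMRF theorem known to us is the original one, which treats the two statements by different methods and passes through three matrix identities. Our contribution is a simpler proof of the whole theorem, in which both statements reduce to the vanishing of an entry of a matrix power. The ingredients are classical or credited above, and the theorem itself is due to [5].

## II. Background

**Simplicial Complexes.** Let $\mathcal X$ be a finite, oriented, 2-dimensional simplicial complex with vertices $\mathcal V$, edges $\mathcal E$, and triangles $\mathcal T$. Its signed incidence matrices are $\mathbf B_1\in\mathbb R^{|\mathcal V|\times|\mathcal E|}$ and $\mathbf B_2\in\mathbb R^{|\mathcal E|\times|\mathcal T|}$. The boundary of a triangle enters and leaves each of its vertices once, so $\mathbf B_1\mathbf B_2=\mathbf 0$.

**Gaussian Vectors.** Let $\mathbf x\sim N(0,\boldsymbol\Omega^{-1})$, with density proportional to $\exp(-\mathbf x^\top\boldsymbol\Omega\mathbf x/2)$. Fixing some coordinates in this expression shows that the others are conditionally Gaussian, with the corresponding principal submatrix of $\boldsymbol\Omega$ as their precision. Two subvectors of a Gaussian vector are independent when all their cross-covariances vanish.

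**Matrix Powers.** By the Cayley–Hamilton theorem [11], an $m\times m$ matrix $\mathbf H$ satisfies $\mathbf H^m+c_{m-1}\mathbf H^{m-1}+\dots+c_0\mathbf I=\mathbf 0$ with $c_0=\pm\det\mathbf H$. If $\mathbf H$ is invertible, multiplying by $\mathbf H^{-1}$ shows that $\mathbf H^{-1}$ is a polynomial in $\mathbf H$.

For $n\ge1$, the definition of the matrix product gives

$$
(\mathbf H^n)_{ij}=\sum_{i_1,\dots,i_{n-1}}\mathbf H_{ii_1}\mathbf H_{i_1i_2}\cdots\mathbf H_{i_{n-1}j}. \tag{1}
$$

Thus, for $i\ne j$, a non-zero $(\mathbf H^n)_{ij}$ requires a path from $i$ to $j$ along non-zero off-diagonal entries of $\mathbf H$: take a non-zero term and erase the loops from its index sequence.

## III. Colored Markov Random Fields

This section recalls the model of [4], [5] and then proves the theorem.

**SGM on edge signals.** Given non-negative weights $\mathbf d_{\mathcal V}$ on the vertices and $\mathbf d_{\mathcal T}$ on the triangles, the lower and upper interaction matrices are

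$$
\mathbf M_d=\mathbf B_1^\top\operatorname{diag}(\mathbf d_{\mathcal V})\mathbf B_1,
\qquad
\mathbf M_u=\mathbf B_2\operatorname{diag}(\mathbf d_{\mathcal T})\mathbf B_2^\top .
$$

The edge signal has law

$$
\mathbf x_{\mathcal E}\sim N(0,\boldsymbol\Omega_{\mathcal E}^{-1}),
\qquad
\boldsymbol\Omega_{\mathcal E}=k\mathbf I-\mathbf M_d-\mathbf M_u , \tag{2}
$$

where $k>0$ is any scalar for which $\boldsymbol\Omega_{\mathcal E}\succ0$.

**The colored graph.** The CMRF of $\mathbf x_{\mathcal E}$ is a graph $G$ with node set $\mathcal E$. Distinct nodes $e_i,e_j$ are joined by a *lower* link when $(\mathbf M_d)_{ij}\ne0$, and by an *upper* link when $(\mathbf M_u)_{ij}\ne0$. A link may have both colors. A path is *monochromatic* if all its links are lower or all its links are upper.

**Separation.** For disjoint $\mathcal A,\mathcal B,\mathcal S\subseteq\mathcal E$, the notation $\mathcal A\perp_G\mathcal B\mid\mathcal S$ means that no path from $\mathcal A$ to $\mathcal B$ avoids $\mathcal S$. The notation $\mathcal A\perp_{\mathrm{col}}\mathcal B$ means that no path from $\mathcal A$ to $\mathcal B$ is monochromatic.

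**Theorem 1** ([5, Thm. 1]). *Let $\mathbf x_{\mathcal E}$ satisfy (2), and let $G$ be its CMRF. For all disjoint $\mathcal A,\mathcal B,\mathcal S\subseteq\mathcal E$:*

1. $\mathcal A\perp_G\mathcal B\mid\mathcal S\;\Longrightarrow\;\mathbf x_{\mathcal A}\perp\!\!\!\perp\mathbf x_{\mathcal B}\mid\mathbf x_{\mathcal S}$.
2. $\mathcal A\perp_{\mathrm{col}}\mathcal B\;\Longrightarrow\;\mathbf x_{\mathcal A}\perp\!\!\!\perp\mathbf x_{\mathcal B}$.

*Proof.* For 2), take $\mathcal S=\emptyset$. In both cases, let $\mathbf W$ be $\mathbf M_d+\mathbf M_u$ with the rows and columns in $\mathcal S$ deleted. Given $\mathbf x_{\mathcal S}$, the remaining variables are Gaussian with covariance $(k\mathbf I-\mathbf W)^{-1}$, which is a polynomial in $\mathbf W$. Its constant term is diagonal, so it suffices to show that $(\mathbf W^n)_{ij}=0$ for all $e_i\in\mathcal A$, $e_j\in\mathcal B$, and $n\ge1$.

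1\) By (1), a non-zero $(\mathbf W^n)_{ij}$ requires a path in $G$ from $e_i$ to $e_j$ that avoids $\mathcal S$. There is none.

2\) From $\mathbf B_1\mathbf B_2=\mathbf 0$ and its transpose, $\mathbf M_d\mathbf M_u=\mathbf M_u\mathbf M_d=\mathbf 0$. Hence

$$
\mathbf W^n=(\mathbf M_d+\mathbf M_u)^n=\mathbf M_d^n+\mathbf M_u^n . \tag{3}
$$

By (1), a non-zero $(i,j)$ entry of either summand requires a monochromatic path from $e_i$ to $e_j$. There is none. $\blacksquare$

**Comparison with the original proof.** In [5], statement 1) is deduced from the global Markov theorem for Gaussian fields, applied to a subgraph of $G$. For statement 2), that proof introduces $\boldsymbol\Omega_d=k\mathbf I-\mathbf M_d$ and $\boldsymbol\Omega_u=k\mathbf I-\mathbf M_u$, notes that they are invertible, and uses

$$
\boldsymbol\Omega_{\mathcal E}=\boldsymbol\Omega_d+\boldsymbol\Omega_u-k\mathbf I,
\qquad
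k\boldsymbol\Omega_{\mathcal E}=\boldsymbol\Omega_d\boldsymbol\Omega_u=\boldsymbol\Omega_u\boldsymbol\Omega_d
$$

to verify the formula

$$
\boldsymbol\Omega_{\mathcal E}^{-1}=\boldsymbol\Omega_d^{-1}+\boldsymbol\Omega_u^{-1}-k^{-1}\mathbf I .
$$

It then reorders the edges, once for each color, to put the auxiliary matrices in block-diagonal form.

Both proofs rest on $\mathbf B_1\mathbf B_2=\mathbf 0$. The saving here is that no inverse has to be computed, because the coefficients of the polynomial do not matter. The auxiliary precisions, their invertibility, the three identities, and the reorderings give way to the expansions (1) and (3). The global Markov property is proved along the way. Since the polynomial is finite, there is also no convergence condition to check, as there would be with the walk-sums of [6].

Note that the proof uses neither the signs of the weights nor any assumption on the homology of $\mathcal X$. It also gives statement 2) for every Gaussian signal whose covariance is a spectral function $f(\mathbf M_d+\mathbf M_u)$, such as a heat kernel, since $f$ agrees with a polynomial on the finite spectrum.

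## IV. Path Cancellation on a Small Complex

An example shows how (3) removes the paths that change color. Take a filled triangle with oriented edges $e_1=(v_1,v_2)$, $e_2=(v_2,v_3)$, $e_3=(v_3,v_1)$, and attach the edge $e_4=(v_3,v_4)$. Give weight one to the triangle and to $v_3$, and weight zero to the other vertices. The upper links form a clique on $\{e_1,e_2,e_3\}$, the lower links form a clique on $\{e_2,e_3,e_4\}$, and

$$
\mathbf M:=\mathbf M_d+\mathbf M_u=
\begin{bmatrix}
1&1&1&0\\
1&2&0&-1\\
1&0&2&1\\
0&-1&1&1
\end{bmatrix}.
$$

Here $\mathbf M^2=3\mathbf M$, so for $k=4$ the covariance is the polynomial $(\mathbf I+\mathbf M)/4$.

The nodes $e_1$ and $e_4$ are connected in $G$, but only by paths that change color. The paths $e_1e_2e_4$ and $e_1e_3e_4$ contribute $-1$ and $+1$ to $(\mathbf M^2)_{14}$. They cancel, as (3) requires, and $\operatorname{Cov}(x_{e_1},x_{e_4})=0$.

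Conditioning on $x_{e_3}$ deletes the second path and destroys the cancellation:

$$
\operatorname{Cov}(x_{e_1},x_{e_4}\mid x_{e_3})=0-\frac{(1/4)(1/4)}{3/4}=-\frac1{12}.
$$

This is why statement 2) does not extend to arbitrary conditioning sets. Conditioning on both $x_{e_2}$ and $x_{e_3}$ deletes every path from $e_1$ to $e_4$, and independence returns by statement 1).

## V. Conclusions

We gave a single elementary proof of both independence properties of CMRFs, under the original hypotheses. Conditioning removes the paths through the observed variables, while the identity $\mathbf B_1\mathbf B_2=\mathbf 0$ cancels the paths that change color. In each case the resulting zero is shared by all powers of the interaction matrix, and hence by the covariance.

A natural next question is which non-empty conditioning sets preserve the cancellation between the two colors.

## References

[1] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

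[2] H. Rue and L. Held, *Gaussian Markov Random Fields: Theory and Applications*. Chapman & Hall/CRC, 2005.

[3] S. Barbarossa and S. Sardellitti, "Topological signal processing over simplicial complexes," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[4] L. Marinucci, G. D'Acunto, P. Di Lorenzo, and S. Barbarossa, "Simplicial Gaussian models: Representation and inference," arXiv:2510.12983, 2025.

[5] L. Marinucci, L. Di Nino, G. D'Acunto, M. E. Pandolfo, P. Di Lorenzo, and S. Barbarossa, "Colored Markov random fields for probabilistic topological modeling," arXiv:2512.03727, 2025.

[6] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *Journal of Machine Learning Research*, vol. 7, pp. 2031–2064, 2006.

[7] P.-L. Giscard, Z. Choo, S. J. Thwaite, and D. Jaksch, "Exact inference on Gaussian graphical models of arbitrary topology using path-sums," *Journal of Machine Learning Research*, vol. 17, 2016.

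[8] C. Bodnar et al., "Weisfeiler and Lehman go topological: Message passing simplicial networks," arXiv:2103.03212, 2021.

[9] M. Yang, E. Isufi, M. T. Schaub, and G. Leus, "Simplicial convolutional filters," arXiv:2201.11720, 2022.

[10] M. Navarro, A. Buciulea, S. Segarra, and A. G. Marques, "Stationarity and spectral characterization of random signals on simplicial complexes," arXiv:2602.03055, 2026.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013, Sec. 2.4.
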